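# Generic Discontinuity of Resource-Induced Phase Transitions for Finite-State Environments and Bounded Multivariable Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organism that stores past observations must pay to drive a noisy memory. Tottori and Kobayashi found that, among linear controls of a linear-Gaussian model, memory turns on discontinuously as resources grow, and they suggested that such jumps are typical. However, their analysis does not decide whether jumps occur when all nonlinear controls compete. This Letter proves that they generically do in finite-state environments. For every irreducible finite-state Markov environment, every nonconstant quantity to be estimated, and almost every sensor with sufficiently many outputs, the global optimum over stationary strategies jumps from no memory to a memory of nonzero cost. We assume that two or more memory variables are allowed, with a finite but sufficiently large range. For unlimited range, we prove a jump in the stored belief instead. For the symmetric two-state environment with a symmetric binary sensor, we also determine the exact tricritical point between continuous and discontinuous transitions. This last result holds even for one memory variable on the whole real line.

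---

*Introduction.—* Memory improves the estimation of a changing environment, but it is noisy and costly to operate. Tottori and Kobayashi formulated this trade-off as an optimal control problem and asked whether optimal strategies change gradually or abruptly as resources increase [1,2]. In a scalar linear-Gaussian model, they observed a discontinuous transition from memoryless to memory-based estimation. Its boundary obeys a scaling relation and is nonmonotonic in the sensory noise, in line with human experiments [3]. They later explained these features analytically and proposed that discontinuity may be a general trait of resource-limited information processing [4].

Two gaps separate this proposal from a theorem. The evidence comes from particular Gaussian models. It also concerns linear controls, which are singled out by a stationarity condition, whereas nonlinear controls can be better when memory is limited [5]. Related transitions are known for information-constrained linear control [6], for decisions based on cost-free Bayesian filtering [7], and for the static information bottleneck [8]. These works do not determine the global optimum of a noisy controlled memory.

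This Letter proves the proposal for finite-state environments, generic sensors with enough outputs, and bounded memories with two or more variables. The optimization runs over all stationary nonlinear strategies. We also show that the word "generic" cannot be removed.

*Model.—* The environmental state $x_t$ is an irreducible continuous-time Markov chain on $n\ge2$ states, with generator $L$ and stationary law $\mu$. Detailed balance is not assumed. The observation $y_t\in\{1,\dots,k\}$ is drawn afresh at each instant from a sensor $P(y|x_t)>0$. The organism estimates a nonconstant function $g(x_t)$. The memory and the objective follow Ref. [4], except that $z_t$ may be a vector:

$$dz_t=v(y_t,z_t)\,dt+\sqrt F\,d\xi_t,\qquad J=\mathbb E\big[Q\,(g(x)-\hat x(y,z))^2+M|v(y,z)|^2\big].\tag{1}$$

Here $\xi_t$ is a standard Wiener process and the expectation is stationary. The best estimator is $\hat x=\mathbb E[g|y,z]$. From now on, $z$ and $v$ are measured in units of $\sqrt{F/2}$.

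Let $q$ be the law of $y$. Functions of $x$ carry the inner product of $L^2(\mu)$, and functions of $y$ that of $L^2(q)$. We write $|\cdot|$ for both norms and define

$$N=-L^*,\quad P\nu=\mathbb E[\nu(y)|x],\quad P^*a=\mathbb E[a(x)|y],\quad Ta=\operatorname{Cov}(g,a\,|\,y).$$

As in Ref. [4], the observation noise averages out of the drift but contributes to the cost. The stationary law $\mu(x)f(x,z)\,dz$ therefore satisfies

$$\nabla\cdot(\nabla f-f\,Pv)=Nf,\tag{2}$$

where derivatives act on $z$.

A *strategy* consists of a memory space, a locally bounded measurable control $v$ of finite cost, and a stationary law. Its density $f$ is a positive, continuous, locally $H^1$ weak solution of Eq. (2). These properties are automatic by elliptic regularity and Harnack's inequality.

In the class $\mathcal S(d,R)$, the memory space is a finite product of at most $d$ circles, each of circumference at most $R$. We allow $d=\infty$. For $R=\infty$, the factors may also be real lines. On circles, $dz$ is normalized. The class $\mathcal S_{\rm line}$ has the memory space $\mathbb R$ of Ref. [4]. Every class also contains the memoryless strategy.

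Without memory, the mean squared error is $V_0=\mathbb E\operatorname{Var}(g|y)$. Let $G$ be the reduction of this error by a strategy, and let $C=\mathbb E|v|^2$. Then

$$J=QV_0-\frac{MF}{2}(\alpha G-C),\qquad \alpha:=\frac{2Q}{MF}.\tag{3}$$

This is the scaling relation of Ref. [4], with the range $R$ measured in noise units. A strategy is *advantageous* if $\alpha G>C$. For a given class, define

$$\alpha_c:=\inf_{G>0}C/G,\qquad \Omega(\alpha):=\sup(\alpha G-C).$$

Memoryless estimation is globally optimal exactly when $\alpha\le\alpha_c$.

We call the transition *discontinuous* if $\alpha_c<\infty$ and, for some $c_0>0$,

$$\Omega(\alpha)\ge c_0(\alpha/\alpha_c-1)\quad\text{for all }\alpha>\alpha_c.\tag{4}$$

The optimal value then has a kink. Since $\alpha G-C\le C(\alpha/\alpha_c-1)$, every optimizing sequence at every $\alpha>\alpha_c$ has $\liminf C\ge c_0$, so the cost jumps. We call the transition *continuous* if the costs of all advantageous strategies tend uniformly to zero as $\alpha\downarrow\alpha_c$.

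*Main Results.—* Write $f=p(z)(1+h(x,z))$, where $p$ is the density of $z$. The belief held in memory state $z$ is $\mu(1+h)$, and $\mathbb E|h|^2$ is the $\chi^2$ information between state and memory. We introduce the finite-dimensional quantities

$$\kappa_0:=\max_{\lambda>0}\ \lambda\,\big\|T(\lambda+N)^{-1}P\big\|^2,\qquad \alpha_s:=1/\kappa_0,\tag{5}$$

and the sensor contrast $\iota:=\max_{x,x',y}|P(y|x)/P(y|x')-1|$. The first theorem identifies $\alpha_s$ as the exact stability limit of memoryless estimation.

**Theorem 1.** *For every model above, the following hold.*

*(a) In every class, $\alpha_c\ge c/(V_0\min\{1,\iota^2\})$, where $c>0$ depends only on $L$.*

*(b) Let $\alpha<\alpha_s$. There are $\delta,c,K>0$, independent of $d$ and $R$, such that every advantageous strategy in $\mathcal S(d,R)$ satisfies*

$$\mathbb E\big[|h|^2\,\mathbf 1_{|h|>\delta}\big]\ge c\,\mathbb E|h|^2>0,\qquad C\ge e^{-K(1+R^2)}.\tag{6}$$

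*(c) There is $R_0<\infty$, depending only on $L$, such that for $\alpha>\alpha_s$ the class $\mathcal S(1,R_0)$ contains advantageous strategies with arbitrarily small $\sup|v|$.*

Part (a) extends the nonmonotonicity to all these models. At fixed resources, memory is abandoned when the sensor is nearly perfect or nearly useless. The next theorem is our main result.

**Theorem 2.** *Fix any $L$ and any nonconstant $g$. Let $k\ge\binom{n+4}{5}$, or let $n=2$ and $k\ge2$. For every sensor outside a proper algebraic subset of the sensors with $k$ outputs,*

$$\alpha_c<\alpha_s<\infty\quad\text{in }\mathcal S(d,R)\text{ for all }2\le d\le\infty,\ R_0\le R\le\infty.$$

*If moreover $R<\infty$, the transition is discontinuous.*

The conclusion thus holds on an open dense set of sensors of full measure. For $R=\infty$, the first inequality in Eq. (6) still applies just above $\alpha_c$. A fixed fraction of the stored information then lies in beliefs that stay a fixed distance from the prior.

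Symmetric models can be exceptional. In the *symmetric telegraph model*, $x=\pm1$ flips at rate $1/2$, $g(x)=x$, and $y=\pm1$ equals $x$ with probability $(1+\rho)/2$, where $0<\rho<1$.

**Theorem 3.** *Consider this model in $\mathcal S_{\rm line}$, or in $\mathcal S(d,R)$ with $1\le d\le\infty$ and $2\pi\le R<\infty$. Then $\alpha_s=4/[\rho^2(1-\rho^2)^2]$.*

*(a) If $\rho^2\le1/2$, then $\alpha_c=\alpha_s$ and the transition is continuous. As $\alpha\downarrow\alpha_c$, $\Omega(\alpha)$ is of exact order $(\alpha-\alpha_c)^2$ for $\rho^2<1/2$ and $(\alpha-\alpha_c)^{3/2}$ for $\rho^2=1/2$. This part also holds for $R=\infty$.*

*(b) If $\rho^2>1/2$, then $\alpha_c<\alpha_s$ and the transition is discontinuous.*

The tricritical point is therefore at $Q/MF=16$ and sensor error probability $(2-\sqrt2)/4\approx14.6\%$, for any number of memory variables.

*Theoretical Analysis.—* The main difficulty is that a cheap strategy need not be weak. It may act strongly in rarely visited memory states, so an expansion in $v$ cannot control the global optimum. We replace the expansion by an inequality valid for every strategy. For each $\kappa>\kappa_0$, there are $\delta,K>0$ such that

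$$G\le\kappa C+K\Pr(|h|>\delta)\tag{7}$$

[see Sec. III in Supplemental Material]. Any efficiency $G/C$ above $\kappa$ must thus come from strong beliefs. When the range is finite, a logarithmic Sobolev inequality shows that strong beliefs become disproportionately expensive as they become rare. This yields Eq. (6).

It remains to find a strategy with efficiency above $\kappa_0$. Let $\lambda$ and a unit vector $\nu$ attain the maximum in Eq. (5). Consider $v=\epsilon\,\nu(y)\nabla\varphi(z)$, where $-\Delta\varphi=\lambda\varphi$ and $\int\varphi^2=1$. We obtain

$$G-\kappa_0C=\epsilon^3\,\Gamma\int\varphi^3\,dz+O(\epsilon^4),\tag{8}$$

with an explicit coefficient $\Gamma$ [see Sec. IV]. In two dimensions, three plane waves at $120^\circ$ give $\int\varphi^3\ne0$. If $\Gamma\ne0$, one sign of $\epsilon$ therefore gives $\alpha_c<\alpha_s$. This step uses the cubic-invariant mechanism of Landau theory [9].

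To show that $\Gamma$ is generically nonzero, we view a sensor as a distribution of posterior probabilities. Equation (5) involves its moments only up to order four, whereas $\Gamma$ involves a moment of order five. We can therefore change $\Gamma$ while leaving the linear problem unchanged.

In the symmetric telegraph model, $\Gamma$ vanishes. There we prove a global lower bound on the cost that is attained by sinusoidal beliefs of every amplitude. The quartic term in the resulting bound on $\kappa_0C-G$ changes sign at $\rho^2=1/2$ [see Sec. V]. On the real line, we obtain the jump by cutting long inactive stretches out of the memory [see Sec. VI].

*Discussion.—* Under the assumptions of Theorem 2 with $R<\infty$, there is an interval $\alpha_c<\alpha<\alpha_s$ in which memory is advantageous but no sufficiently cheap memory is. This is the barrier to gradual evolution envisaged in Ref. [1]. It does not require a restriction to linear controls, and adding memory variables does not remove it. A static counterpart of the gap between $\alpha_c$ and $\alpha_s$ is the gap between the hypercontractivity constant and the squared maximal correlation [8,10].

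Our theorems do not cover the Gaussian environment itself, and they do not assert genericity for a single memory variable. The hexagonal control is a trial strategy, and we do not identify the optimum after the jump. For unlimited range, a jump in cost is proved only in Theorem 3(b).

---

# Supplemental Material

## I. Review of Previous Work

In this section, we state the two published results used in the proofs.

First, consider a product of any number of circles of circumference at most $R$, with normalized measure, and put $\tau=(R/2\pi)^2$. Every $s\in H^1$ satisfies the Poincaré and logarithmic Sobolev inequalities [11]

$$\int s^2-\Big(\int s\Big)^2\le\tau\int|\nabla s|^2,\qquad \int s^2\log\frac{s^2}{\int s^2}\le2\tau\int|\nabla s|^2.\tag{S1}$$

Second, a set defined by polynomial equations, inequalities, and quantifiers over real variables is semialgebraic. A semialgebraic subset of an affine space with empty interior lies in the zero set of a nonzero polynomial [12].

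Three further ingredients adapt known ideas, and we prove them in full. Equation (S6) is the estimate of Ref. [13]. Equation (S7) generalizes the information balance behind the learning rate of a sensor [14]. Lemma 2 is a variant of the Kalman–Yakubovich–Popov lemma for a real parameter, proved by separation as in Ref. [15].

Throughout, $c$ and $K$ denote positive constants that do not depend on the strategy, $d$, or $R$.

## II. Reformulation in Terms of Beliefs

In this section, we express the objective and Eq. (2) in terms of $h$ and prove Theorem 1(a).

### A. Expression of the Gain $G$

Let $H$ be the space of functions of $x$ with mean zero, and let $\Pi$ be the orthogonal projection onto $H$. We have $N1=0$, $T1=0$, and $NH\subset H$. Irreducibility gives $\langle h,Nh\rangle\ge c|h|^2$ on $H$. The function $h(\cdot,z)$ lies in the compact set $\mathcal H=\{h\in H:1+h\ge0\}$, on which $1+h\le1/\mu_{\min}$.

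Given $z$, the law of $y$ is $q(1+P^*h)$, which is bounded below by the smallest sensor entry. Put $|\nu|_h^2=\sum_yq(1+P^*h)\nu^2$. Jensen's inequality gives

$$|(1+h)P\nu|^2\le\mu_{\min}^{-1}|\nu|_h^2.\tag{S2}$$

By Bayes' rule, $\mathbb E[g|y,z]=P^*g+Th/(1+P^*h)$. Hence

$$G=\mathbb E\,\mathcal G(h),\qquad \mathcal G(h):=\sum_yq\,\frac{(Th)^2}{1+P^*h}.\tag{S3}$$

If $\|h\|_\infty\le1/2$, then $\mathcal G(h)\le2V_0\|h\|_\infty^2$. For any $h\in\mathcal H$, the Cauchy–Schwarz inequality applied to $Th=T(1+h)$ gives $\mathcal G(h)\le(1+\|h\|_\infty)V_0$. Together,

$$\mathcal G(h)\le6V_0\|h\|_\infty^2\le6\mu_{\min}^{-1}V_0|h|^2.\tag{S4}$$

### B. Balance Identity

Define $\bar b=\mathbb E[v|z]$, $\tilde v=v-\nabla\log p$, and $u=\bar b-\nabla\log p$. Equation (2) and its $\mu$-average become

$$\nabla\cdot\big(p\,[\nabla h-(1+h)P\tilde v]\big)=p\,Nh,\qquad \nabla\cdot(pu)=0.\tag{S5}$$

**Lemma 1.** *Every strategy satisfies $\mathbb E|\nabla h|^2\le KC$ and*

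$$\mathbb E|\nabla\log p|^2+\mathbb E|\tilde v|^2=C.\tag{S6}$$

*For all $C^1$ maps $w:\mathcal H\to H$ and $\Psi:\mathcal H\to\mathbb R$,*

$$\mathbb E\langle w(h),Nh\rangle=\sum_i\mathbb E\big\langle Dw(h)\,\partial_ih,\ (1+h)P\tilde v_i-\partial_ih\big\rangle,\tag{S7}$$

$$\mathbb E[u\cdot\nabla\Psi(h)]=0.\tag{S8}$$

*Proof.* Take smooth compactly supported cutoffs $0\le\chi\uparrow1$ whose first and second derivatives tend uniformly to zero. Let $\Lambda_j(p)$ be $\log p$ truncated to $[-j,j]$. Testing $\nabla\cdot(pu)=0$ with $\chi\Lambda_j(p)$ gives

$$\int_{|\log p|<j}\chi p\big(|\nabla\log p|^2-\bar b\cdot\nabla\log p\big)=\int\Big(\int_0^p\Lambda_j\Big)\Delta\chi+\int p\,\Lambda_j(p)\,\bar b\cdot\nabla\chi.$$

The right side tends to zero as $\chi\uparrow1$, because $p$ and $p\bar b$ are integrable. The Cauchy–Schwarz inequality and then $j\to\infty$ give

$$\mathbb E|\nabla\log p|^2=\mathbb E[\bar b\cdot\nabla\log p]<\infty.$$

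This proves Eq. (S6).

Next, test the first equation in (S5) with $\chi^2h$. Since $h$ is bounded, Eqs. (S2) and (S6) and Young's inequality give

$$\int\chi^2p|\nabla h|^2\le KC+K\|\nabla\chi\|_\infty^2.$$

Thus $\mathbb E|\nabla h|^2\le KC$. Finally, test the two equations in (S5) with $\chi w(h)$ and $\chi\Psi(h)$, and let $\chi\uparrow1$. ∎

### C. Proof of Theorem 1(a)

Take $w(h)=h$ in Eq. (S7). By Eq. (S8) with $\Psi=|h|^2/2$, we may replace $P\tilde v$ there by $P\tilde v-u=Pv-\bar b$. Completing the square gives

$$\mathbb E\langle h,Nh\rangle\le(4\mu_{\min})^{-1}\,\mathbb E\sum_i(Pv_i-\bar b_i)^2.$$

The last expectation is at most $C$. It is also at most $\iota^2C$, because $|P(y|x)-\Pr(y|z)|\le\iota\Pr(y|z)$. Therefore

$$\mathbb E|h|^2\le K\min\{1,\iota^2\}\,C,\tag{S9}$$

where $K$ depends only on $L$. Equations (S3) and (S4) finish the proof. ∎

## III. Global Bound for Nonlinear Strategies

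In this section, we prove Eq. (7) by constructing a suitable $w$ for Eq. (S7). We then deduce Theorem 1(b).

### A. Construction near the Prior

**Lemma 2.** *For $\kappa>\kappa_0$, there is a linear map $B:H\to H$ such that both quadratic forms*

$$\langle Bh,Nh\rangle-|Th|^2,\qquad \kappa|\nu|^2-\langle Be,P\nu-e\rangle$$

*are positive definite, in $h\in H$ and in $(e,\nu)\in H\times\mathbb R^k$, respectively.*

*Proof.* As $B$ varies, these pairs of forms fill an affine space. Suppose it misses the open cone of positive definite pairs. Then some nonzero linear functional is nonnegative on the cone, and constant and nonpositive on the affine space.

Such a functional is a sum of evaluations at vectors $h_i$ and $(e_j,\nu_j)$, not all zero. Its independence of $B$ and its sign give

$$\sum_iNh_i\otimes h_i=\sum_j(\Pi P\nu_j-e_j)\otimes e_j,\qquad \kappa\sum_j|\nu_j|^2\le\sum_i|Th_i|^2.\tag{S10}$$

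Two positive semidefinite matrices can be simultaneously diagonalized by congruence. Hence there are a basis $a_l$ of $H$ and numbers $s_l,t_l\ge0$ with

$$\sum_ih_i\otimes h_i=\sum_ls_l\,a_l\otimes a_l,\qquad \sum_je_j\otimes e_j=\sum_lt_l\,a_l\otimes a_l.$$

Write $e_j=\sum_lc_{jl}a_l$, so that $\sum_jc_{jl}c_{jl'}=t_l\delta_{ll'}$. Put $\hat\nu_l=\sum_jc_{jl}\nu_j$. Equation (S10) and Bessel's inequality give

$$(s_lN+t_l)a_l=\Pi P\hat\nu_l,\qquad \sum_{t_l>0}|\hat\nu_l|^2/t_l\le\sum_j|\nu_j|^2.\tag{S11}$$

If $t_l=0$, then $\hat\nu_l=0$ and hence $s_l=0$. If $s_l,t_l>0$, then Eq. (5) with $\lambda=t_l/s_l$ gives $s_l|Ta_l|^2\le\kappa_0|\hat\nu_l|^2/t_l$. Summing over $l$,

$$\sum_i|Th_i|^2\le\kappa_0\sum_j|\nu_j|^2.$$

Since $\kappa>\kappa_0$, Eq. (S10) forces all $\nu_j$ to vanish. Pairing the equation in (S11) with $a_l$ now gives $s_l=t_l=0$. Thus all the vectors vanish, a contradiction. ∎

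### B. Extension to All Beliefs

Fix $\kappa>\kappa_0$ and take $B$ from Lemma 2. For $h\in\mathcal H$ and a linear map $X$ on $H$, define

$$\mathcal F_{h,X}(e,\nu)=\kappa|\nu|_h^2-\langle Xe,(1+h)P\nu-e\rangle.$$

By Eq. (S2), this form is uniformly positive definite over $\mathcal H$ for $X=B_0:=\kappa\mu_{\min}I$. By continuity, it is uniformly positive definite for $X=B$ and $|h|\le r$, for some $r>0$. Since it is affine in $X$, it stays positive definite when $|h|\le r$ and $X$ is close enough to the segment from $B_0$ to $B$.

Choose a smooth function $\vartheta:[0,\infty)\to[0,1]$ that equals 1 near zero and vanishes on $[r,\infty)$. Because $\int_0^rdt/t=\infty$, we can make $\sup_t|t\vartheta'(t)|$ as small as we wish. Set

$$w(h)=B_0h+\vartheta(|h|)(B-B_0)h.$$

The Jacobian $Dw(h)$ equals $B_0$ for $|h|\ge r$. Elsewhere it is within $\|B-B_0\|\sup|t\vartheta'|$ of the segment. Thus $\mathcal F_{h,Dw(h)}\ge0$ for all $h\in\mathcal H$.

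Apply this inequality with $(e,\nu)=(\partial_ih,\tilde v_i)$ and sum over $i$. Equations (S6) and (S7) give

$$\mathbb E\langle w(h),Nh\rangle\le\kappa\,\mathbb E|\tilde v|^2\le\kappa C.$$

Near zero, $w(h)=Bh$ and $\mathcal G(h)=|Th|^2+O(|h|^3)$. By Lemma 2, $\mathcal G(h)\le\langle w(h),Nh\rangle$ on some ball $|h|\le\delta$. Both sides are bounded on $\mathcal H$, and Eq. (7) follows. ∎

### C. Proof of Theorem 1(b)

Choose $\kappa\in(\kappa_0,1/\alpha)$. An advantageous strategy has $G>0$, so $\mathbb E|h|^2>0$ and $C>0$ by Eqs. (S4) and (S9). Since $G>C/\alpha$, Eq. (7) gives

$$\Pr(|h|>\delta)\ge cC.\tag{S12}$$

Together with Eq. (S9), this proves the first part of Eq. (6).

The second part is trivial for $R=\infty$, so let $R<\infty$. Let $U=\{z:|h|>\delta/2\}$, with normalized volume $|U|$. Equations (S1) and (S6) give

$$\int(\sqrt p-1)^2\le2\Big[1-\Big(\int\sqrt p\Big)^2\Big]\le\tau C/2.$$

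Using Eq. (S9) and Markov's inequality, we obtain

$$|U|\le2\int_Up+2\int(\sqrt p-1)^2\le K(1+R^2)\,C.\tag{S13}$$

Let $s=\sqrt p\,\zeta(|h|)$, where $\zeta$ is 0 below $\delta/2$, 1 above $\delta$, and linear in between. Lemma 1 gives $\int|\nabla s|^2\le KC$, and Eq. (S12) gives $\int s^2\ge cC$. Since $s$ vanishes outside $U$, Jensen's inequality and Eq. (S1) yield

$$cC\log\frac1{|U|}\le\int s^2\log\frac{s^2}{\int s^2}\le KR^2C.$$

Thus $|U|\ge e^{-KR^2}$, and Eq. (S13) proves the second part of Eq. (6). ∎

**Corollary.** *If $R<\infty$ and $\alpha_c<\alpha_s$ in $\mathcal S(d,R)$, the transition is discontinuous.*

*Proof.* Fix $\alpha_1\in(\alpha_c,\alpha_s)$ and take strategies with $C/G\to\alpha_c$. They are eventually advantageous at $\alpha_1$, so Eq. (6) gives $C\ge c_0>0$. Evaluating $\alpha G-C=C(\alpha G/C-1)$ along this sequence gives Eq. (4). ∎

## IV. Cubic Invariant and Generic Discontinuity

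In this section, we derive Eq. (8) and prove Theorems 1(c) and 2.

### A. Expansion for Periodic Controls

Assume $\kappa_0>0$, and let $(\lambda,\nu)$ attain Eq. (5) with $|\nu|=1$. As a top right singular vector, $\nu$ lies in the range of $P^*$ and is orthogonal to the constants. Put

$$\beta=P\nu\in H,\qquad a=\lambda(\lambda+N)^{-1}\beta\in H.$$

Then $|Ta|^2=\lambda\kappa_0$, so $a$ is nonconstant.

We first bound $\lambda$ from below. The functions $t\mapsto\sqrt t\,\langle a_1,(t+N)^{-1}a_2\rangle$ with $a_1,a_2\in H$ span a finite-dimensional space. They are continuous on $[0,\infty]$ and vanish at both ends. By compactness of the unit sphere, there is $\lambda_*>0$, depending only on $L$, such that no nonzero function in this space attains its maximum modulus on $[0,\lambda_*]$. Applying this to $\sqrt t\,\langle Ta,T(t+N)^{-1}\beta\rangle$ gives $\lambda>\lambda_*$. We set $R_0=4\pi/\sqrt{\lambda_*}$.

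Take $v=\epsilon\nu\nabla\varphi$ on a torus of dimension one or two, with $-\Delta\varphi=\lambda\varphi$ and $\int\varphi^2=1$. Equation (2) reads

$$(-\Delta+N)f=-\epsilon\,\nabla\cdot(\beta f\nabla\varphi).$$

On functions of total mean zero, $-\Delta+N$ is invertible from $H^2$ to $L^2$, as Fourier series show. For small $\epsilon$, the Neumann series $f=1+\epsilon f_1+\epsilon^2f_2+\cdots$ converges in $H^2$, and hence uniformly. It therefore defines a strategy.

The first order gives $f_1=a\varphi$. Since $\int\varphi|\nabla\varphi|^2=\frac\lambda2\int\varphi^3$, testing the second order with $\varphi$ gives

$$a^{(2)}:=\int f_2\varphi\,dz=\frac\lambda2\,(\lambda+N)^{-1}(\beta a)\int\varphi^3.$$

Here $\beta a$ is the pointwise product. Substitution into $C=\int\sum_yq\,|v|^2P^*f$ and $G=\int\sum_yq\,(Tf)^2/P^*f$ gives

$$C=\epsilon^2\lambda+\epsilon^3\,\frac\lambda2\langle\nu^2,P^*a\rangle\int\varphi^3+O(\epsilon^4),$$

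$$G=\epsilon^2\lambda\kappa_0+\epsilon^3\Big[2\langle Ta,Ta^{(2)}\rangle-\langle(Ta)^2,P^*a\rangle\int\varphi^3\Big]+O(\epsilon^4).$$

This proves Eq. (8) with

$$\Gamma=\lambda\big\langle Ta,T(\lambda+N)^{-1}(\beta a)\big\rangle-\frac{\kappa_0\lambda}2\langle\nu^2,P^*a\rangle-\big\langle(Ta)^2,P^*a\big\rangle.\tag{S14}$$

For $\varphi=\sqrt2\cos(\sqrt\lambda z)$, we have $G/C\to\kappa_0$ as $\epsilon\to0$. This proves Theorem 1(c), which is vacuous when $\kappa_0=0$.

In two dimensions, take

$$\varphi=\sqrt{\tfrac23}\,\Big[\cos(\sqrt\lambda z_1)+2\cos\frac{\sqrt\lambda z_1}2\cos\frac{\sqrt{3\lambda}\,z_2}2\Big].$$

Its periods are at most $R_0$. It satisfies $-\Delta\varphi=\lambda\varphi$, $\int\varphi^2=1$, and $\int\varphi^3=\sqrt{2/3}$. If $\Gamma\ne0$, a small $\epsilon$ with the sign of $\Gamma$ gives $G>\kappa_0C$. Hence $\alpha_c<\alpha_s$ in every class containing $\mathcal S(2,R_0)$.

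### B. Proof of Theorem 2

Call a sensor *good* if $\kappa_0>0$ and $\Gamma\ne0$ for some maximizer $(\lambda,\nu)$. By Sec. IV A and the Corollary, every good sensor satisfies the conclusions of Theorem 2. The good sensors form a semialgebraic set, so by Sec. I it suffices to prove that they are dense.

Describe a sensor by the weights $q(y)>0$ and the posteriors $r_y(x)=\Pr(x|y)$. The $r_y$ lie in the open probability simplex. The only constraint is $\sum_yq(y)r_y=\mu$, and the sensor is recovered as $P(y|x)=q(y)r_y(x)/\mu(x)$.

Let $k\ge\binom{n+4}5$. This binomial coefficient is the dimension of the space of polynomials of degree at most five on the simplex. Consider the condition

$$\text{no nonzero polynomial of degree at most five vanishes at all the }r_y.\tag{S15}$$

Some sensor satisfies it. Indeed, choose $k$ generic points, with the first $n$ close enough to the vertices that $\mu$ lies inside their convex hull. Give the other points small weights, and solve the constraint for the first $n$ weights. Since (S15) is a rank condition on a matrix that is rational in the sensor, it holds on a dense set.

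Fix a sensor satisfying (S15). Then $P^*$ is injective, so $P$ is surjective. Also $Tg=\operatorname{Var}(g|y)\ne0$. Thus $\kappa_0>0$. Choose a maximizer, write $\nu=P^*\zeta$, and define $\beta$ and $a$ as above. The last inner product in Eq. (S14) is $\sum_yq(y)\Phi(r_y)$, where

$$\Phi(r)=\big[r\cdot(ga)-(r\cdot g)(r\cdot a)\big]^2\,(r\cdot a).$$

Since $g$ and $a$ are nonconstant, $\Phi$ has degree exactly five on the simplex. By (S15), its values at the $r_y$ differ from those of every polynomial of degree at most four. Hence there is $\dot q\in\mathbb R^k$ with

$$\sum_y\dot q(y)\Xi(r_y)=0\quad\text{whenever }\deg\Xi\le4,\qquad \sum_y\dot q(y)\Phi(r_y)=1.$$

Replace $q$ by $q+t\dot q$ and keep the $r_y$ fixed. For small $t$, this defines a nearby sensor.

The matrix elements of $PP^*$ and $T^*T$ are $q$-averages of polynomials in $r_y$ of degrees at most two and four. These operators are therefore unchanged. They determine the norm in Eq. (5) at every $\lambda$, so $\kappa_0$ is unchanged too. The pair $(\lambda,P^*\zeta)$ remains a normalized maximizer, with the same $\beta$ and $a$.

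The first two terms of Eq. (S14) have degrees at most four and three, so they do not change. Thus $\Gamma$ becomes $\Gamma-t$. This is nonzero for arbitrarily small $t$, which proves density.

It remains to treat $n=2$ and any $k\ge2$. Let $e$ be a unit vector of $H$, so that $e^2=1+se$ for some $s\in\mathbb R$. Replacing $g$ by $e$ only rescales $\Gamma$. Put $r=P^*e$ and $t=Te=1+sr-r^2$, and denote $q$-averages by bars.

For $r\ne0$, the maximizing $\lambda$ is the eigenvalue of $N$ on $H$. We may take $\nu=r/|r|$, which gives $\beta=|r|e$ and $a=\beta/2$. Equation (S14) becomes

$$\Gamma=\frac{|r|^3|t|^2}8\left[s-\frac{\overline{r^3}}{2\,\overline{r^2}}-\frac{\overline{t^2r}}{\overline{t^2}}\right].$$

The bracket is rational in the sensor. Choose $q$ and $r=\epsilon r_0$ with $\overline{r_0}=0$ and $\overline{r_0^3}\ne0$. The bracket is then $s-\epsilon\,\overline{r_0^3}/(2\overline{r_0^2})+O(\epsilon^2)$. It is not identically zero, so it is nonzero on a dense set. ∎

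## V. Tricritical Point of the Symmetric Telegraph Model

In this section, we prove Theorem 3, except for the discontinuity in $\mathcal S_{\rm line}$.

### A. Lower Bound on the Cost

Here $Nx=x$, $Py=\rho x$, and $Tx=1-\rho^2$. Thus $\kappa_0=\rho^2(1-\rho^2)^2/4$, attained at $\lambda=1$.

Write $h=m(z)x$, where $m=\mathbb E[x|z]$, and put $\sigma=\operatorname{Cov}(x,v|z)$. Since $y$ is binary, every control has the form

$$v=\bar b+\sigma\,\frac{y-\rho m}{\rho(1-m^2)}.\tag{S16}$$

It follows that

$$\mathbb E[|v|^2|z]=|\bar b|^2+\frac{|\sigma|^2}{W(m)},\qquad W(m)=\frac{\rho^2(1-m^2)^2}{1-\rho^2m^2},\qquad \mathcal G(m)=\frac{(1-\rho^2)^2m^2}{1-\rho^2m^2}.$$

Let $\psi_j(m)=\int_0^m\min\{1/W,j\}$, and take $w=\psi_j(m)x$ in Eq. (S7). We have $\langle x,(1+h)P\tilde v\rangle=\sigma+mu$, and the term in $u$ vanishes by Eq. (S8). Hence

$$\mathbb E[m\psi_j(m)]=\mathbb E\big[\psi_j'(m)\,\nabla m\cdot(\sigma-\nabla m)\big]\le\tfrac14\,\mathbb E\big[|\sigma|^2/W\big].$$

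By monotone convergence, $C\ge4\,\mathbb E[m\psi(m)]$ with $\psi(m)=\int_0^m1/W$. Expanding $\psi$ and $\mathcal G$ in power series, we obtain for every strategy

$$\kappa_0C-G\ge(1-\rho^2)^2\,\mathbb E\sum_{j\ge1}D_j\,m^{2j+2},\qquad D_j=\frac{j+1-j\rho^2}{2j+1}-\rho^{2j}.\tag{S17}$$

In particular, $D_1=\frac23(1-2\rho^2)$. If $\rho^2\le1/2$ and $j\ge2$, then $D_j>0$, because its first term exceeds $1/4$ and $\rho^{2j}\le1/4$.

### B. Strategies Attaining the Bound

In one dimension, take functions $p>0$ and $\phi$ such that $p$ and $m:=\phi'/p$ are locally Lipschitz and $|m|<1$. Define $v$ by Eq. (S16) with

$$\bar b=p'/p,\qquad \sigma=m'-\phi/p.\tag{S18}$$

Both equations in (S5) then hold. If $p$ is normalized and the cost is finite, the pair $(p,\phi)$ defines a strategy.

A periodic pair can be approximated in $\mathcal S_{\rm line}$. To see this, multiply $p$ and $\phi$ by $e^{-\eta\sqrt{1+z^2}}$ and normalize. The functions $m$, $\sigma$, and $\bar b$ change uniformly by $O(\eta)$. As $\eta\to0$, the values of $C$ and $G$ converge to their periodic values.

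On the circle of circumference $2\pi$, take $p=1$ and $\phi=-\epsilon\cos z$, with $0<\epsilon<1$. Then $m=\epsilon\sin z$ and $\sigma=2m'$. Integration by parts gives

$$C=4\,\mathbb E[m'^2/W]=-4\,\mathbb E[m''\psi(m)]=4\,\mathbb E[m\psi(m)].$$

Thus Eq. (S17) is an equality for these strategies.

### C. Order of the Transition

Let $\rho^2\le1/2$. Put $r=2$ if $\rho^2<1/2$, and $r=3$ otherwise. Since $G\le\mathbb Em^2$, Eq. (S17) and Jensen's inequality give $\kappa_0C-G\ge cG^r$. For $\alpha=(1+t)\alpha_s$, we obtain

$$\kappa_0(\alpha G-C)\le tG-cG^r.$$

No strategy is advantageous for $t\le0$. For small $t>0$, every advantageous strategy has $C<\alpha G\le Kt^{1/(r-1)}$, and $\Omega\le Kt^{r/(r-1)}$.

The sinusoidal strategies have $G\asymp\epsilon^2$ and $\kappa_0C-G\asymp\epsilon^{2r}$ for small $\epsilon$. Taking $\epsilon^2$ to be a small multiple of $t^{1/(r-1)}$ gives the matching lower bound on $\Omega$. This proves Theorem 3(a).

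If $\rho^2>1/2$, then $D_1<0$, so a weak sinusoid has $G>\kappa_0C$. Hence $\alpha_c<\alpha_s$ in all the stated classes. For finite $R$, the Corollary proves discontinuity.

## VI. Discontinuity on the Whole Real Line

In this section, we complete the proof of Theorem 3(b). Let $\kappa_c=1/\alpha_c$ for $\mathcal S_{\rm line}$. We know that $\kappa_0<\kappa_c<\infty$. Fix $\kappa_1\in(\kappa_0,\kappa_c)$.

**Lemma 3.** *There is $c_0>0$ such that, for every $\kappa\in[\kappa_1,\kappa_c)$, some strategy in $\mathcal S_{\rm line}$ has $G>\kappa C$ and $C\ge c_0$.*

Letting $\kappa\uparrow\kappa_c$ in Lemma 3 gives Eq. (4).

To prove the lemma, start from any strategy on $\mathbb R$ with $G>\kappa C$. By Eq. (S5), $pu$ is constant. It is also integrable, so $u=0$. The strategy therefore has the form (S18), with $\phi=p(m'-\sigma)$. The functions $p$ and $m$ are locally Lipschitz by Eq. (2).

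Define the cost density and the energy of an interval $I$ by

$$\mathsf c=\frac{p'^2}p+\frac{(pm'-\phi)^2}{pW(m)},\qquad \mathcal E(I)=\rho^2\int_I\Big(\mathsf c-\frac{p\,\mathcal G(m)}\kappa\Big).$$

Both are homogeneous of degree one in $(p,\phi)$, and $\mathcal E(\mathbb R)<0$. The ratio $\theta=\kappa_0/\kappa$ stays in a compact subset of $(0,1)$. All estimates below are uniform in $\theta$. Put $\gamma=\sqrt{1-\theta}$.

### A. Energy of a Quiet Window

Divide $\mathbb R$ into windows of length $\ell$. Call a window *quiet* if

$$\int_I(\mathsf c+pm^2)\le\eta\int_Ip.$$

We will choose first $\ell$ large and then $\eta$ small. The symbol $o(1)$ refers to $\eta\to0$ at fixed $\ell$, uniformly over quiet windows.

Translate a quiet window to $[0,\ell]$ and rescale $(p,\phi)$ so that $p$ has average one on it. The bound on $\int p'^2/p$ gives $p=1+o(1)$ uniformly. Since $W\le1$, both $\phi'=pm$ and

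$$\phi''-\phi=(pm'-\phi)+p'm$$

are $o(1)$ in $L^2$. The norm $\|\phi''-\phi\|_2+\|\phi'\|_2$ is equivalent to the $H^2$ norm on $[0,\ell]$. Hence $\phi$, $\phi'$, and $m$ are uniformly $o(1)$.

Introduce

$$S=\phi^2+\phi'^2,\quad \Sigma=S(0)+S(\ell),\quad A=\int_I(\phi''-\phi)^2,\quad \mathcal Q=A-4\theta\int_I\phi'^2.$$

Integration by parts gives

$$A=\int_I(\phi''^2+2\phi'^2+\phi^2)-2[\phi\phi']_0^\ell=\int_I\big\{(\phi''+\phi)^2+4\phi'^2\big\}-4[\phi\phi']_0^\ell.$$

Consequently,

$$\int_IS\le A+\Sigma,\qquad \mathcal Q\ge(1-\theta)A-2\Sigma.\tag{S19}$$

Moreover, $(pm'-\phi)^2\ge(1-|m|)(\phi''-\phi)^2-|m|p'^2$. The last term is absorbed by the term $\rho^2p'^2/p$ in the energy. Therefore

$$\mathcal E(I)\ge\mathcal Q-o(1)(A+\Sigma).\tag{S20}$$

We now use the identity

$$(\phi''-\phi)^2-4\theta\phi'^2=(\phi''\pm2\gamma\phi'+\phi)^2-(4\phi\phi'\pm2\gamma S)'.\tag{S21}$$

Integrate it with the upper sign on $[0,t]$ and the lower sign on $[t,\ell]$. This gives $\mathcal Q\ge V-4\gamma S(t)$, where

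$$V:=2\gamma\Sigma-4[\phi\phi']_0^\ell,\qquad |V|\le4\Sigma.$$

Averaging over $t$ and using Eq. (S19), we find $\mathcal Q\ge V-4(A+\Sigma)/\ell$. If $A\le14\Sigma/(1-\theta)$, this and Eq. (S20) imply

$$\mathcal E(I)\ge V-\big(K/\ell+o(1)\big)\Sigma,\tag{S22}$$

with $K$ independent of $\ell$. Otherwise, for small $\eta$, Eqs. (S19) and (S20) give

$$\mathcal E(I)\ge\tfrac12(1-\theta)A-3\Sigma\ge4\Sigma\ge V.$$

Thus Eq. (S22) holds in both cases.

### B. Replacement by Two Caps

Delete the quiet window and continue the pair $(p,\phi)$ from its left endpoint as follows. Keep $p=p(0)$ constant, and solve

$$\phi''+2\gamma\phi'+\phi=0$$

with the original values of $\phi(0)$ and $\phi'(0)$. This equation is underdamped, with frequency $\sqrt\theta$. Its solution therefore has a first zero $t_0\in[0,\pi/\sqrt\theta]$. We stop there and call the added segment a *cap*.

On the cap, $S'=-4\gamma\phi'^2\in[-4S,0]$. Hence $m=o(1)$ and $S(t_0)\ge e^{-4\pi/\sqrt\theta}S(0)$. By Eq. (S21), the energy of the cap is

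$$(4\phi\phi'+2\gamma S)(0)-2\gamma S(t_0)+o(1)S(0).$$

Build a second cap leftward from the right endpoint, using the lower sign in Eq. (S21). The two caps together have energy at most

$$V-\big(2\gamma e^{-4\pi/\sqrt\theta}-o(1)\big)\Sigma.$$

For large $\ell$ and then small $\eta$, Eq. (S22) shows that this is at most $\mathcal E(I)$. We also take $\eta$ small enough that $|m|\le\delta$ on all caps, where $\delta<1$ is the constant in Eq. (7) for $\kappa_1$.

### C. Proof of Lemma 3

Replace every quiet window by its two caps. The line splits into pieces. Each piece is a run of nonquiet windows, possibly empty, closed by a cap at each finite end.

At a finite end, $\phi=0$. Reflecting $p$ evenly and $\phi$ oddly across these ends and normalizing therefore turns each piece of positive length into a strategy on a circle or on $\mathbb R$.

The energies of the pieces are absolutely summable, because the mass and cost of a cap are at most a constant times the mass of the deleted window. Their sum is at most $\mathcal E(\mathbb R)<0$. Hence some piece has $G>\kappa C$. This piece cannot consist of caps alone, since Eq. (7) would then give $G\le\kappa_1C$.

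Each nonquiet window $I$ in the piece has mass at most $\eta^{-1}\int_I(\mathsf c+pm^2)$. Each cap adjoins such a window and has mass at most $(\pi/\sqrt\theta)\max_Ip$, where

$$\max_Ip\le\frac1\ell\int_Ip+\int_I|p'|\le\frac1\ell\int_Ip+\frac12\int_I(p+\mathsf c).$$

After normalization, the piece therefore satisfies $1\le K(C+\mathbb Em^2)$. Equation (S9) gives $C\ge c$, with $c$ independent of $\kappa$ and of the initial strategy.

If the piece is periodic, we approximate it in $\mathcal S_{\rm line}$ as in Sec. V B, keeping $G>\kappa C$ and $C\ge c/2$. This proves Lemma 3 and completes the proof of Theorem 3. ∎
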